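# Exact Recovery of Integrated Chaos in Weak Gaussian Noise, and Parameter Estimation without Artificial Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The orbit of a uniformly hyperbolic chaotic system cannot be recovered from measurements with Gaussian errors, however small the errors and however long the record. We show that chaos itself is not the obstacle. We study noise-free state-space models in which an expanding map drives a chain of $r$ integrators. We assume observability, a bounded initial density for the chaotic coordinate, a non-concentration condition on the forcing, and measurement noise below a positive threshold. A particle method of polynomial cost then estimates the trajectory from $n$ observations with *total* squared error $O(\log n)$, even with unknown parameters. On a compact state space, the stationary orbit is a function of the noisy data. For a known map and Euclidean integrators, nondegenerate parameters that enter the forcing linearly are estimated at rate $n^{-r}$ up to logarithms. The non-concentration condition holds with $r=2$ for an explicit planar target. It holds for large $r$ for every analytic expanding circle map of degree at least two and every analytic forcing not cohomologous to a constant. The total error grows linearly in strong noise, and at every noise level when $x\mapsto bx$ drives one scalar integrator.

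## Index Terms

Chaotic dynamics, denoising, noise-free state-space models, nonlinear smoothing, parameter estimation, particle methods, phase transition, target tracking.

## I. INTRODUCTION

Let a state $X_k$ evolve by a deterministic rule that depends on an unknown parameter $\theta$, and let $Y_k$ be a noisy measurement of it. We wish to estimate both the parameter and the trajectory.

The usual practice is to add artificial noise to the dynamics, so that standard filters can be run; see [7] for recent theory. Campillo and Rossi [3] point out that this harms estimation, and propose the convolution particle filter instead. Their guarantees concern a fixed horizon. This leaves a prior question open: over a long record, how much can be gained by treating deterministic dynamics as exact? Two cases are understood.

(i) For regular dynamics the gain is large. When distinct trajectories stay apart, the posterior of the initial condition concentrates [5], [22]. Trajectory fitting is also well behaved for families of zero entropy [17].

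(ii) For hyperbolic dynamics the orbit cannot be recovered. The likelihood is exponentially sensitive to the initial condition [2], yet Lalley [14] and Lalley and Nobel [15] proved that consistent denoising is impossible in Gaussian noise; see also [11]. Typical orbits have homoclinic partners, which differ from them by a summable sequence. Parameters remain estimable [16] and the filter is stable [19], much as in a model with state noise.

We show that smooth chaotic systems can belong to case (i). In our models a chaotic signal is integrated, as an acceleration is integrated into a velocity and a position. A mistake about the chaotic coordinate leaves an offset in the velocity, which the positions eventually expose. The difficulty is that later mistakes can compensate for earlier ones. We prove that compensating sequences are too rare to matter in weak noise, under a non-concentration condition that becomes weaker as integrators are added. With one scalar integrator, compensation can defeat every estimator.

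To our knowledge, these are the first smooth autonomous systems of positive entropy, with smooth observations, whose orbits are shown to be exactly recoverable in Gaussian noise. The closest positive result is Kieffer's zero-error stationary coding theorem [13], in which the encoder is merely measurable. Chaotic maps were proposed as analog codes in [6]. Repeated accumulation is known to improve codes with random interleavers [21].

Section II states the model. Sections III and IV give the algorithms, and Section V analyzes them. Section VI proves the negative results. Section VII verifies the hypotheses in examples.

## II. PROBLEM STATEMENT

Let $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, and let $\mathbb G$ be $\mathbb R^d$ or $\mathbb T^d$. The state is $X_k=(x_k,z_k)\in\mathbb T^m\times\mathbb G^r$, with

$$x_{k+1}=T_\theta(x_k),\qquad z^1_{k+1}=z^1_k+\varphi_\theta(x_k),\qquad z^i_{k+1}=z^i_k+z^{i-1}_k\quad(2\le i\le r).\tag{1}$$

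Here $\varphi_\theta:\mathbb T^m\to\mathbb R^d$ is the *forcing*. The observations are

$$Y_k=h(X_k)+\sigma V_k,\qquad 0\le k\le n,\tag{2}$$

where the $V_k$ are independent $\mathcal N(0,I_q)$ vectors, independent of $x_0$. We write $|\cdot|$ for the flat distance. The *loss* of an estimate $X'$ is

$$\mathcal E(X')=\sum_{k=0}^n|X'_k-X_k|^2 .$$

**(H1) Expansion.** The parameter lies in a compact set $\Theta\subset\mathbb R^p$, and $z_0$ lies in a known bounded set. The point $x_0$ has a density bounded by a fixed constant. The map $T_\theta$ lifts to a $C^2$ diffeomorphism of $\mathbb R^m$, denoted by the same letter, with $T_\theta(x+u)=T_\theta(x)+Mu$ for $u\in\mathbb Z^m$ and a fixed integer matrix $M$. Its inverse $\tau_\theta$ satisfies $\|D\tau_\theta\|\le\lambda<1$. The first two derivatives of $T_\theta$ and the $C^1$ norm of $\varphi_\theta$ are uniformly bounded. The functions $T_\theta$, $DT_\theta$ and $\varphi_\theta$ are uniformly Lipschitz in $\theta$, and $h$ is Lipschitz.

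**(H2) Observability.** For some $L$ and $C$, any two solutions of (1), with any two parameters, satisfy

$$|X_0-X_0'|^2\le C\sum_{k=0}^L|h(X_k)-h(X_k')|^2 .$$

Hypothesis (H2) holds when the whole state is observed, as in [14]. In the main example it holds with the position alone.

The last hypothesis compares two pasts of the same point. For a word $\mathbf i=(i_1,\dots,i_t)$ in $\mathbb Z^m$ and $\xi\in\mathbb R^m$, put $\xi^{\mathbf i}_0=\xi$ and $\xi^{\mathbf i}_k=\tau_\theta(\xi^{\mathbf i}_{k-1}+i_k)$. The offset that two pasts leave in the first integrator is

$$\Delta_{\mathbf i\mathbf j}(\xi)=\sum_{k=1}^t\big[\varphi_\theta(\xi^{\mathbf j}_k)-\varphi_\theta(\xi^{\mathbf i}_k)\big].$$

These functions are uniformly Lipschitz by (H1).

**(H3) Non-concentration.** There are $s>0$, an integer $t_0\ge0$ and a constant $C$ such that

$$\operatorname{Leb}\{\xi\in[0,1)^m:\ |\Delta_{\mathbf i\mathbf j}(\xi)-y|\le\varepsilon\}\le C\varepsilon^s$$

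for all $\theta$, $y$, $\varepsilon>0$, and all words of length $t>t_0$ with $i_1-j_1\notin M\mathbb Z^m$.

This is a relative of the non-integrability conditions of Dolgopyat [8]. The positive results require

$$\beta:=s\,(r-\tfrac12)>1.\tag{3}$$

Below, $c$ and $C$ are positive constants independent of $n$, $\theta$ and $z_0$. We write $S=(h(X_k))_{k\le n}$, with Euclidean norm $\|S\|$, and likewise $S'$ for $X'$. For a solution $X'$ started in the same bounded set,

$$c\,\|S'-S\|^2\le\mathcal E(X')\le C(1+\|S'-S\|^2).\tag{4}$$

This follows from (H1) and (H2), using $|X'_{k+1}-X_{k+1}|\le C|X'_k-X_k|+C$ for the last $L$ steps.

## III. THE BRANCHING FILTER

In this section $\theta$ and $z_0$ are known, and we drop the index $\theta$.

### A. Candidates

A *candidate at time $k$* is a solution of (1) started from $(\tau^k(u),z_0)$, where $u\in\mathbb Z^m$ is taken modulo $M^k\mathbb Z^m$. Equivalently, it is a solution with $z'_0=z_0$ and $x'_k=0$. Its *score* is $\sum_{l\le k}|Y_l-h(X'_l)|^2$.

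Fix a lift $\tilde x_0$ of $x_0$, put $\tilde x_k=T^k\tilde x_0$, and let $u_k$ be an integer vector nearest to $\tilde x_k$. We call the corresponding candidate the *reference*. At time $l\le k$ it is within $C\lambda^{k-l}$ of $X_l$, so its loss is bounded. Moreover,

$$|u_{k+1}-Mu_k|_\infty\le A:=\tfrac12+\sup_{|e|_\infty\le1/2}|T(e)|_\infty .$$

### B. The filter

```
initialization: the single particle u = 0
for k = 1, ..., n do
    replace each u by all Mu + a, a integer, |a|_∞ ≤ A    {branching}
    merge particles that are equal modulo M^k Z^m
    compute the score of each particle                    {updating}
    keep the N particles of lowest score                  {selection}
end for
output: the trajectory of lowest score
```

TABLE I. THE BRANCHING FILTER.

### C. Comments

Branching renews the particles, as kernel smoothing does in [3]. However, it changes the past of a particle along with its present, so every particle remains an exact solution of (1).

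The selection rule is the $M$-algorithm of sequential decoding [1]. Scores are recomputed from the stored data. The number of arithmetic operations and evaluations of $\tau,\varphi,h$ is polynomial in $n$ and $N$.

## IV. UNKNOWN PARAMETERS

When $\theta$ and $z_0$ are unknown, we run one filter for each point of a grid and select among the outputs. Table II uses the Gaussian sample-splitting device from the theory of aggregation [18].

```
draw independent N(0, I) vectors Z_k and set Y± = Y ± σZ
take a net of the possible (θ, z_0), of mesh n^(-r-1) and polynomial size
for each point g of the net do
    run Table I on Y+ with N = n^(2r+2), giving a trajectory X^g
end for
output: the point g and trajectory X^g of lowest score on Y-
```

TABLE II. JOINT ESTIMATION OF STATE AND PARAMETER.

The cost is polynomial in $n$.

## V. CONVERGENCE

### A. Results

*Theorem 1:* Assume (H1)–(H3) and (3), with $\theta$ and $z_0$ known. There is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, the output $\hat X$ of Table I satisfies

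$$\mathbb E\,\mathcal E(\hat X)\le C\,(1+n^{2r+2}/N).$$

Moreover, for each $\ell\ge1$, with probability at least $1-C\ell^{1-\beta}-Cn/N$,

$$|\hat x_k-x_k|\le C\lambda^{n-\ell-k}\qquad\text{for all }t_0\le k\le n-\ell .$$

With $N=n^{2r+2}$, the expected total error is therefore bounded in $n$. If $t_0=0$, the initial condition is estimated with error $O_{\mathbb P}(\lambda^n)$.

*Theorem 2:* Assume (H1)–(H3) and (3), and let $\sigma\le\sigma_0/\sqrt2$. For all $\theta$, $z_0$ and $n\ge2$, the output of Table II satisfies

$$\mathbb E\,\mathcal E(\hat X)\le C\log n .$$

A $C^2$ expanding map has an invariant probability $\mu$ with a continuous positive density. When $\mathbb G$ is a torus, $\mu\otimes\mathrm{Leb}$ is invariant under (1) and has positive entropy.

*Corollary 1:* Under the assumptions of Theorem 2, let $\mathbb G=\mathbb T^d$ and let $(X_k)_{k\in\mathbb Z}$ be the stationary solution with law $\mu\otimes\mathrm{Leb}$. Then $(X_k)_{k\in\mathbb Z}$ is almost surely a function of $(Y_k)_{k\in\mathbb Z}$.

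*Theorem 3:* Under the assumptions of Theorem 2, let $\mathbb G=\mathbb R^d$, let $T$ be known, and let $\varphi_\theta=\varphi_0+\sum_{i=1}^p\theta_i\varphi_i$ with $\varphi_i\in C^1$. Suppose that $\sum_{i=1}^pu_i\varphi_i$ is not of the form $U\circ T-U$, with $U$ continuous, for any $u\ne0$. Then, with probability tending to one,

$$|\hat\theta-\theta|\le C\,n^{-r}(\log n)^{4r+1}.$$

Theorems 2 and 3 pass to the Bayesian posterior for any prior on $(\theta,z_0)$ under which (H1) holds conditionally. Indeed, a posterior draw has the same joint law with the estimator as the truth has.

State noise destroys the rate of Theorem 3. Add independent $\mathcal N(0,\gamma^2I)$ terms to the equation for $z^1$. The Kullback–Leibler divergence between the laws of the entire state path under $\theta$ and $\theta'$ is then at most $Cn|\theta-\theta'|^2/\gamma^2$. In that model no estimator is locally uniformly faster than $n^{-1/2}$, however small $\gamma$ is.

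### B. Counting nearby trajectories

For the expanding map alone, the number of candidates with loss at most $E$ grows like $n^{cE}$. We show that, with the integrators, its expectation is bounded independently of $n$.

Let $X'$ be a candidate at time $n$. Let $e_k\in[-\frac12,\frac12)^m$ represent $x'_k-x_k$, and define $a_k\in\mathbb Z^m$ by

$$\tilde x_k+e_k=\tau(\tilde x_{k+1}+e_{k+1}+a_k),\qquad 0\le k<n.\tag{5}$$

Given $x_0$, the *pattern* $(a_k)$ determines the candidate. Call $k$ a *jump* if $a_k\ne0$. We use three facts.

- **(J1)** The $a_k$ are bounded, and there are at most $C\mathcal E(X')$ jumps. Indeed $|a_k+e_{k+1}|\le C|e_k|$, so $a_k=0$ when $|e_k|$ is small.
- **(J2)** If $a_k=0$, then $|e_k|\le\lambda|e_{k+1}|$.
- **(J3)** If $a_k\neq0$ and $|e_{k+1}|\le\frac12$, then $a_k\notin M\mathbb Z^m$. Indeed $a_k=Mu$ would give $|e_k-u|\le\lambda/2$, hence $u=0$.

Let $k_1<\dots<k_W$ be the jumps at times $\ge t_0$, and put $k_{W+1}=n$. The $j$th *gap* is $\{k_j+1,\dots,k_{j+1}\}$. Write $t_j=k_j+1$ for its first point, $\ell_j=k_{j+1}-k_j$ for its length, and $\mathcal E_j$ for its contribution to the loss.

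Call the gap *long* if $\ell_j\ge\ell_0$, a large constant. By (J2) and (J3), $a_{k_j}\notin M\mathbb Z^m$ for every long gap. We consider only patterns with this property.

For a fixed pattern, solve (5) backward from the value $0$ at time $t_j$, and call the solution $\bar e_k$. Define

$$D_j(x_0)=\sum_{k<t_j}\big[\varphi(x_k+\bar e_k)-\varphi(x_k)\big]\in\mathbb G .$$

*Lemma 1:* For each long gap of a candidate,

$$|D_j(x_0)|\le C(1+\mathcal E_j)^r\,\ell_j^{-(r-1/2)} .$$

*Proof:* Write $\ell=\ell_j$ and $E=\mathcal E_j$. By (J2), $|e_k|\le C\lambda^{k_{j+1}-k}$ in the gap. By contraction, $|e_k-\bar e_k|\le C\lambda^{\ell+t_j-k}$ for $k\le t_j$. Hence, throughout the first half of the gap,

$$z'^1_k-z^1_k=D_j(x_0)+O(\lambda^{\ell/2}).\tag{6}$$

In particular $|D_j|\le\sqrt E+C$. This proves the lemma when $\ell<128r(1+E)$.

Otherwise put $t=\lfloor\ell/(64r(1+E))\rfloor$. At most $16E$ indices of the gap have $|X'_k-X_k|>\frac14$. So its first half contains $rt$ consecutive indices with $|X'_k-X_k|\le\frac14$.

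On this run, let $\delta^i_k\in\mathbb R^d$ be the shortest representative of $z'^i_k-z^i_k$. The relations $\delta^i_{k+1}=\delta^i_k+\delta^{i-1}_k$ hold in $\mathbb R^d$, because any discrepancy is a lattice vector of norm at most $\frac34$. By (6), $\delta^1_k=D+O(\lambda^{\ell/2})$ for a fixed representative $D$ of $D_j$.

Let $\nabla_t\delta_k=\delta_{k+t}-\delta_k$. For each of the first $t$ indices of the run, $\nabla_t^{r-1}\delta^r_k$ is a sum of $t^{r-1}$ values of $\delta^1$. Thus

$$\nabla_t^{r-1}\delta^r_k=t^{r-1}\big(D+O(\lambda^{\ell/2})\big).$$

The squares of the left sides sum to at most $CE$. Therefore $|D|\le C\sqrt E\,t^{-(r-1/2)}+C\lambda^{\ell/2}$, as required. ∎

*Lemma 2:* Fix a pattern and numbers $\varepsilon_j\ge\ell_j^{-(r-1/2)}$. Then

$$\operatorname{Leb}\{x_0:\ |D_j(x_0)|\le\varepsilon_j\text{ for all long gaps }j\}\le\prod_{j=1}^WC\varepsilon_j^s .$$

*Proof:* Let $Q=[0,1)^m$. The *cells of level $t$*, namely the sets $\tau^t(u+Q)$ with $u\in\mathbb Z^m/M^t\mathbb Z^m$, partition $\mathbb T^m$. Put $t_{W+1}=n+1$.

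Let $B_j$ be the union of the cells of level $t_{j+1}$ that contain a point satisfying the constraints of index at most $j$. Then $B_0=\mathbb T^m$, and $B_W$ contains the set in the statement. It suffices to prove

$$\operatorname{Leb}(B_j)\le C\varepsilon_j^s\operatorname{Leb}(B_{j-1}).\tag{7}$$

A point that satisfies the first $j$ constraints lies in a cell $\tau^{t_j}(u+Q)$ of $B_{j-1}$. Use the coordinate $\xi$ given by $x_0=\tau^{t_j}(u+\xi)$. Then $D_j(x_0)=\Delta_{\mathbf i\mathbf j}(\xi)$, with

$$\mathbf i=(u,0,\dots,0),\qquad \mathbf j=(u+a_{k_j},a_{k_j-1},\dots,a_0).$$

In this coordinate, cells of level $t_{j+1}$ have diameter at most $C\lambda^{\ell_j}$. Those that meet $Q$ lie in a fixed bounded set $Q^+$.

If the gap is long, the cells that contain a point of $Q$ satisfying constraint $j$ lie in

$$\{\xi\in Q^+:\ |\Delta_{\mathbf i\mathbf j}(\xi)|\le\varepsilon_j+C\lambda^{\ell_j}\},$$

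with the distance taken in $\mathbb G$. This set has measure at most $C\varepsilon_j^s$. To see this, assume $\varepsilon_j\le1$ and note that $\lambda^{\ell_j}\le C\varepsilon_j$. Apply (H3) on boundedly many integer translates of $Q$ and, if $\mathbb G$ is a torus, at boundedly many lattice values $y$. If the gap is short, then $\operatorname{Leb}(Q^+)\le C\varepsilon_j^s$ trivially.

Finally, $\log|\det D\tau^t|$ is Lipschitz uniformly in $t$, since $\tau$ is a contraction. The measure bound thus holds, up to a constant, relative to the measure of the cell $\tau^{t_j}(u+Q)$. Summing over the cells of $B_{j-1}$ gives (7). ∎

*Lemma 3:* There is $K$ such that, for all $n$ and $E$, the expected number of candidates with loss at most $E$ is at most $Ce^{KE}$. The expected number of those that also have a jump in $[t_0,n-\ell]$ is at most $Ce^{KE}\ell^{1-\beta}$.

*Proof:* By (J1), $W\le CE$. The lengths $\ell_1,\dots,\ell_W$ determine the jump times and leave at most $C^{W+1}$ patterns. The integers $E_j=\lfloor\mathcal E_j\rfloor$ have sum at most $E$, so there are at most $2^{W+E}$ choices for them.

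By Lemmas 1 and 2 and the bound on the density of $x_0$, a given pattern and a given choice of the $E_j$ are realized with probability at most

$$C\prod_{j=1}^WC(2+E_j)^{rs}\ell_j^{-\beta}\le C^{E+1}\prod_{j=1}^W\ell_j^{-\beta}.$$

Since $\beta>1$, the last product sums over all lengths to at most $\zeta(\beta)^W$. Summing over $W$ proves the first claim.

A jump in $[t_0,n-\ell]$ forces $\sum_j\ell_j\ge\ell$, so some $\ell_j$ is at least $\ell/W$. The restricted sum over lengths is at most

$$W\zeta(\beta)^{W-1}\,C(\ell/W)^{1-\beta}\le C^W\ell^{1-\beta}.$$

This proves the second claim. ∎

### C. Proofs of the results

*Proof of Theorem 1:* For later use we allow $Y=S+R+\sigma V$, where $R$ is a function of $x_0$ with $\|R\|\le1$. Let $S^\circ$ be the signal of the reference, so that $\|S+R-S^\circ\|\le C$.

Call a candidate a *competitor* if its score does not exceed that of the reference. For a competitor with $S'\ne S^\circ$, expanding the squares and using (4) gives

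$$\sigma\Big\langle V,\frac{S'-S^\circ}{\|S'-S^\circ\|}\Big\rangle\ge\tfrac12\|S'-S^\circ\|-C\ge c\sqrt{\mathcal E(X')}-C.$$

Given $x_0$, this has probability at most $\exp(-c\,\mathcal E(X')/\sigma^2)$ once $\mathcal E(X')$ exceeds a constant. Choose $\sigma_0$ so that the probability is at most $Ce^{-(K+1)\mathcal E(X')}$ for every candidate and every $\sigma\le\sigma_0$.

Now group the candidates by the integer part of their loss and apply Lemma 3. We obtain

$$\mathbb E\sum_{\text{competitors}}\big(1+\mathcal E(X')\big)\le C,\tag{8}$$

$$\mathbb P\big(\text{some competitor has a jump in }[t_0,n-\ell]\big)\le C\ell^{1-\beta}.\tag{9}$$

These bounds hold at every horizon.

The reference at time $k$ is a child of the reference at time $k-1$. It can be discarded only if there are more than $N$ competitors. By (8), it survives to time $n$ with probability at least $1-Cn/N$, and the output is then a competitor.

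Every candidate has loss at most $Cn^{2r+1}$. So (8) gives the first assertion, and (9) with (J2) gives the second. ∎

*Proof of Theorem 2:* We may take $n$ large. Let $\rho=n^{-r-1}$, and let $g^*=(\theta^*,z_0^*)$ be a point of the net within $\rho$ of $(\theta,z_0)$. Let $X^*$ be the solution with parameter $\theta^*$, started from $z_0^*$ and

$$x_0^*=\tau_{\theta^*}^n\big(T_\theta^n(\tilde x_0)\big).$$

Backward contraction gives $|x^*_k-x_k|\le C\rho$ for $k\le n$. Hence $\|S^*-S\|\le C\rho\,n^{r+1/2}\le1$.

The map $x_0\mapsto x_0^*$ is a diffeomorphism of $\mathbb T^m$ with Jacobian $e^{O(n\rho)}$, so $x_0^*$ has a bounded density. The preceding proof therefore applies to $Y^+$, with truth $X^*$, perturbation $R=S-S^*$ and noise level $\sqrt2\sigma$. It gives $\mathbb E\|S^{g^*}-S\|^2\le C$.

The noise in $Y^-$ is independent of $(x_0,Y^+)$. Comparing the scores of the selected point $\hat g$ and of $g^*$ gives

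$$\|S^{\hat g}-S^{g^*}\|\le2\|S^{g^*}-S\|+2\sqrt2\,\sigma\max_g|\eta_g|,$$

where each $\eta_g$ is conditionally standard normal or zero. The net has polynomial size, so $\mathbb E\max_g\eta_g^2\le C\log n$. Inequality (4) concludes the proof. ∎

*Proof of Corollary 1:* Apply Theorem 2 conditionally on $z_0$, and fix a value of the auxiliary variables $Z$ for which the averaged bound holds. For some $k\le n$, a function of $Y_0,\dots,Y_n$ estimates $X_k$ with mean square error at most $C(\log n)/n$.

By stationarity, a function of $Y_{-n},\dots,Y_n$ estimates $X_0$ with the same error. Let $n\to\infty$, and then shift. ∎

*Proof of Theorem 3:* Let $\Phi=(\varphi_1,\dots,\varphi_p)$, a $d\times p$ matrix function, and let $\bar\Phi=\int\Phi\,d\mu$.

We use the almost sure invariance principle for Hölder observables of expanding maps [10]. When $x_0\sim\mu$, there is a coupling with i.i.d. centered Gaussian matrices $G_k$ such that

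$$\sum_{k<n}\big(\Phi(x_k)-\bar\Phi-G_k\big)=O(n^{1/3})\quad\text{a.s.}\tag{10}$$

The asymptotic variance $\mathbb E|G_0u|^2$ vanishes only if $(\Phi-\bar\Phi)u=U\circ T-U$ with $U$ continuous [20]. Our hypothesis thus gives $|\bar\Phi u|^2+\mathbb E|G_0u|^2\ge c|u|^2$.

Let $t=\lfloor n/\log^4n\rfloor$, and let $w$ be the $(r+1)$-fold convolution of the indicator of $\{0,\dots,t-1\}$. It has sum $t^{r+1}$, total variation at most $2t^r$, and $\|w\|\asymp t^{r+1/2}$. Cut time into blocks of length $(r+1)t$, and put

$$\Psi_i=\|w\|^{-1}\sum_jw_j\,\Phi(x_{i(r+1)t+j}).$$

Summation by parts in (10) gives $\Psi_i=\kappa\bar\Phi+G'_i+o(1)$ uniformly in $i$. Here $\kappa\asymp\sqrt t$, and the $G_i'$ are independent copies of $G_0$.

There are $O(\log^4n)$ runs $I$ of $\lceil\log n\rceil$ consecutive blocks. By Gaussian concentration, the empirical means and covariances of the $G'_i$ converge in probability, uniformly over these runs. Hence, with probability tending to one,

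$$\frac1{|I|}\sum_{i\in I}|\Psi_iu|^2\ge c|u|^2\qquad\text{for all runs }I\text{ and all }u.\tag{11}$$

This event depends only on $x_0$, whose law has a bounded density with respect to $\mu$. So (11) also holds with probability tending to one in our model.

By Theorem 2, $\mathcal E(\hat X)\le\log^2n$ with probability tending to one. By (J1), there is then an interval of length $cn/\log^2n$ without jumps. On its first half, $|\hat x_k-x_k|$ is smaller than any power of $1/n$, by (J2). This half contains a run $I$.

Let $u=\hat\theta-\theta$ and $\delta_k=\hat z^r_k-z^r_k$. On this run, $\nabla_1^r\delta_k=\Phi(x_k)u$ up to a negligible error. For a block starting at $k_0$,

$$\Big|\sum_jw_j\nabla_1^r\delta_{k_0+j}\Big|=\Big|\sum_{k=k_0}^{k_0+t-1}\nabla_t^r\delta_k\Big|\le2^r\sqrt t\,\log n .$$

So $|\Psi_iu|\le Ct^{-r}\log n$ for $i\in I$, and (11) gives the result. ∎

## VI. WHEN RECOVERY FAILS

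Neither the bound on the noise nor condition (3) can simply be dropped.

*Theorem 4:* Assume (H1), with $\theta$ and $z_0$ known. In each of the following cases there is $c>0$ such that every estimator has $\mathbb E\,\mathcal E(\hat X)\ge cn$ for large $n$:

(a) $\sigma$ is sufficiently large;

(b) $m=d=r=1$, $T(x)=bx$ for an integer $b\ge2$, $x_0$ is uniform, and $\sigma>0$ is arbitrary.

Under (H1)–(H3) and (3), the best total error therefore passes from $O(\log n)$ to at least order $n$ as $\sigma$ increases.

*Proof:* Let $\mathsf H=H(x_0\mid x_n,Y)=\sum_{k<n}H(x_k\mid x_{k+1},Y)$, a Shannon entropy. The preimages of a point are uniformly separated. So $x_k$ is determined by $x_{k+1}$ and any sufficiently accurate estimate of $x_k$. By Fano's inequality and concavity, it suffices to show that $\mathsf H\ge cn$.

(a) The change of variables formula gives $H(x_0\mid x_n)\ge nm\log(1/\lambda)-C$.

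Fix $B\ge2$, and round $z_k$ to the integer lattice at the multiples of $B$; no rounding is needed on a torus. Given one rounded value, the next has polynomially many possibilities in $B$. The rounded values determine every $X_k$ within $CB^r$. The mutual information thus satisfies

$$I(x_0;Y)\le C\,\frac{n\log B}{B}+C\,\frac{nB^{2r}}{\sigma^2}.$$

Take $B$ large and then $\sigma$ large. Since $\mathsf H\ge H(x_0\mid x_n)-I(x_0;Y)$, the claim follows.

(b) Given $x_n$, the point $x_0$ is uniform among $b^n$ preimages. So $\mathsf H$ is the expected logarithm of the sum of their likelihood ratios against the truth. For any nonempty set $\mathcal A(x_0)$ of these preimages, Jensen's inequality gives

$$\mathsf H\ge\mathbb E\Big[\log|\mathcal A|-C\sigma^{-2}\max_{X'\in\mathcal A}\mathcal E(X')\Big].\tag{12}$$

We build $\mathcal A$ from jumps whose offsets compensate one another.

*Small offsets.* Adding $b^{-g}$ to an initial point $y$ leaves $x_k$ unchanged for $k\ge g$, and changes $z_k$ at those times by

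$$\alpha_g(y)=\sum_{k<g}\big[\varphi(b^ky+b^{k-g})-\varphi(b^ky)\big].$$

This function has mean zero and Lipschitz constant at most $Cb^g$. For $g'\ge g$,

$$\alpha_{g'}(y)=\alpha_g(b^{g'-g}y)+O(b^{-g}).\tag{13}$$

So $\max\alpha_g$ and $\min\alpha_g$ converge. If both limits vanish, then $|\alpha_g|\le Cb^{-g}$; call this the degenerate case.

If one limit is nonzero, (13) shows that $\alpha_g$ is bounded away from zero, with that sign, on a set of measure bounded below. The zero mean then forces the other limit to be nonzero too. By (13) again, there are $g_0$ and $\eta>0$ such that, for $g\ge g_0$, $\alpha_g$ takes values above $\eta$ and below $-\eta$ in every interval of length $b^{g_0-g}$. The Lipschitz bound now gives

$$\operatorname{Leb}\{\alpha_g\in I\}\ge c|I|\qquad\text{for all intervals }I\subset[-\eta,\eta].\tag{14}$$

*Slots.* Let $\varepsilon$ be small and $g=\lceil2\log_b(1/\varepsilon)\rceil$. Cut time into slots of length $2g$. Let $y_i$ be $x_{2gi}$ truncated to $2g$ digits in base $b$. The $y_i$ are independent.

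Give slot $i$ the type $\pm$ if $\pm\alpha_g(y_i)\in[\varepsilon,3\varepsilon]$. Truncation changes $\alpha_g$ by $O(\varepsilon^2)$, so each type has probability at least $c\varepsilon$ by (14). In the degenerate case, give every slot both types.

Fix an integer $J$, and group the slots into blocks of $\lceil CJ/\varepsilon\rceil$. With probability at least $\frac12$, a block contains $J$ slots of each type. Let $\nu$ be the number of such blocks before time $n$. For large $n$,

$$\mathbb E\nu\ge\frac{c\,\varepsilon n}{J\log(1/\varepsilon)} .$$

*Compensation.* Go through these blocks in order. In each, choose one of $J$ slots whose type is opposite to the sign of the current offset in $z$, counting zero as positive. If it is slot $i$, add $b^{-(2gi+g)}$ to the initial point.

Earlier choices have not changed $x_{2gi}$. By (13), the offset therefore changes by $\alpha_g(y_i)+O(\varepsilon^2)$, and it stays in $[-4\varepsilon,4\varepsilon]$. In the degenerate case the changes sum to $O(\varepsilon^2)$.

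We obtain $J^\nu$ distinct preimages of $x_n$. The effect of each addition decays geometrically backward in time, so each preimage has loss at most $C(\nu+\varepsilon^2n)$. By (12),

$$\mathsf H\ge(\log J-C\sigma^{-2})\,\mathbb E\nu-C\sigma^{-2}\varepsilon^2n .$$

Choose $J$ so that the bracket is at least one, and then $\varepsilon$ small. This gives $\mathsf H\ge cn$. ∎

## VII. A CHAOTICALLY MANEUVERING TARGET: A CASE STUDY

### A. A target in the plane

Identify the plane with $\mathbb C$. A target has position $p_k$, velocity $v_k$, and an acceleration of unknown magnitude $\theta$ whose direction angle doubles at each step:

$$w_{k+1}=w_k^2,\qquad v_{k+1}=v_k+\theta w_k,\qquad p_{k+1}=p_k+v_k,\qquad Y_k=p_k+\sigma V_k.\tag{15}$$

Here $w_k=e^{2\pi ix_k}$, $x_0$ is uniform, and $\Theta$ is a compact subset of $(0,\infty)$.

*Proposition 1:* Model (15) satisfies (H1)–(H3) with $r=2$, $s=1$ and $t_0=0$. Hence $\beta=\frac32$.

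*Proof:* Hypothesis (H1) is clear. Three consecutive positions determine $v_0$ and $\theta w_0$, which gives (H2).

For (H3), write $\omega_k=e^{2\pi i\xi_k^{\mathbf j}}$ and $\omega'_k=e^{2\pi i\xi_k^{\mathbf i}}$. Then $\omega'_1=-\omega_1$ and $\omega_2'=\pm i\omega_2$. Therefore

$$\frac{\Delta'_{\mathbf i\mathbf j}}{2\pi i\theta}=\sum_k2^{-k}(\omega_k-\omega_k')=\omega_1+R_1,\qquad|R_1|\le\frac{\sqrt2}4+\frac12<0.86.\tag{16}$$

Also $\omega_1=\pm e^{i\pi\xi}$. On each interval of length $1/50$, a fixed projection of $\Delta_{\mathbf i\mathbf j}$ thus has derivative bounded below by a positive constant. This gives $s=1$. ∎

In weak noise, the positions alone therefore determine the track with total squared error $O(\log n)$. Theorem 3 applies too, because $e^{2\pi ix}$ does not vanish at the fixed point $x=0$. It gives $\theta$ at rate $n^{-2}$, up to logarithms.

This exponent is optimal. Even if all the $w_k$ were revealed, their orthogonality shows that the expected Fisher information would be $O(n^4)$.

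The proof uses only bounds on first derivatives with a positive margin. It therefore persists under small $C^2$ perturbations of the map and the forcing.

Reducing $v$ and $p$ modulo $\mathbb Z^2$ gives an analytic, volume-preserving map of $\mathbb T^5$ with positive entropy. Corollary 1 applies to it when $h$ is an analytic embedding. To obtain an injective example, append a coordinate in the unit disc with $y_{k+1}=y_k/4+w_k/2$, as in Smale's solenoid. On the attractor, $y_k$ is a function of the past of $w$ and is recovered as well.

### B. Other numbers of integrators

*Scalar forcing.* Let $T(x)=2x$ and $\varphi(x)=\cos2\pi x$, with the whole state observed. The calculation (16) gives

$$\Delta'=-2\pi\operatorname{Im}(\omega_1+R_1),\qquad \Delta''=-2\pi^2\operatorname{Re}(\omega_1+R_2),\qquad |R_2|\le\tfrac{\sqrt2}8+\tfrac1{12}<0.27 .$$

Since $0.86^2+0.27^2<1$, we have $|\Delta'|+|\Delta''|\ge c$.

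Recall the sublevel estimate [4]: if a real function $g$ has $|g^{(k)}|\ge c$ on an interval, then $\{|g|\le\varepsilon\}$ has measure at most $C_k(\varepsilon/c)^{1/k}$ there. As $\Delta'''$ is bounded, we can apply it on short intervals, and (H3) holds with $s=\frac12$.

For this forcing, consistent denoising is thus possible in weak noise when $r\ge3$. It is impossible at every noise level when $r=1$.

*One vector integrator.* Let $T(x)=2x$ on $\mathbb T^3$. Let $\varphi$ have the components $e^{2\pi i\,l\cdot x}$, where $l$ runs over the three basis vectors and their three pairwise sums.

For $a\notin2\mathbb Z^3$, three linearly independent vectors $l$ of this list have $l\cdot a$ odd. With $a=i_1-j_1$, the corresponding components of $\Delta$ are functions of $l\cdot\xi$ of the kind treated in Proposition 1. Hence $s=3$, and (3) holds already with $r=1$.

### C. General analytic models

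*Proposition 2:* Let $T$ be an analytic circle map of degree $b\ge2$ with $T'>1$. Let $\varphi$ be analytic and not of the form $U\circ T-U+\text{const}$ with $U$ continuous. Then (H3) holds for some $s$ and $t_0$, so (3) holds for all large $r$.

The hypothesis holds as soon as $\varphi$ has different averages on two periodic orbits. The key step below is the transversality dichotomy of Ren and Shen [23] and Gao and Shen [9]. We include a proof for completeness.

*Proof:* Let $\mathbb Z_b$ be the group of $b$-adic integers. Since $\varphi\circ\tau^k$ has period $b^k$, we may define

$$H_v(\xi)=\sum_{k\ge1}(\varphi\circ\tau^k)'(\xi+v),\qquad v\in\mathbb Z_b .$$

The map $\tau$ extends to a contraction of a complex strip around $\mathbb R$. So the series converges geometrically on a strip, each $H_v$ is analytic, and all its derivatives depend continuously on $v$.

Put $v=\sum_ki_kb^{k-1}$ and $v'=\sum_kj_kb^{k-1}$. Then $\Delta'_{\mathbf i\mathbf j}$ is the $t$th partial sum of $H_{v'}-H_v$, and $v'-v\notin b\mathbb Z_b$.

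We claim that $H_v\not\equiv H_{v'}$ whenever $v\ne v'$. Granting this, compactness gives an integer $k_*$ such that, for $v'-v\notin b\mathbb Z_b$ and $\xi\in[0,1]$, some derivative of $H_{v'}-H_v$ of order less than $k_*$ is bounded away from zero. The same holds for the partial sums when $t$ is large. The sublevel estimate then gives (H3) with $s=1/k_*$.

To prove the claim, suppose that $H_v\equiv H_{v+g}$ with $g\ne0$. We have $H_{v+1}(\xi)=H_v(\xi+1)$, and $\mathbb Z$ is dense in $\mathbb Z_b$. So the identity holds for every $v$.

Let $\chi$ be the lift of the Hölder conjugacy between multiplication by $b$ and $T$ [12], so that $T(\chi(x))=\chi(bx)$. Put $\psi=\varphi\circ\chi$. For real $u$, the function

$$F_u(x,v)=\int_{\chi(x)}^{\chi(x+u)}H_v=\sum_{k\ge1}\Big[\psi\Big(\frac{x+u+v}{b^k}\Big)-\psi\Big(\frac{x+v}{b^k}\Big)\Big]$$

is continuous on the solenoid $(\mathbb R\times\mathbb Z_b)/\mathbb Z$. Its Fourier coefficient at a noninteger frequency $l/b^j$, with $j\ge1$ and $b\nmid l$, is

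$$\big(e^{2\pi ilu/b^j}-1\big)\,c_l,\qquad c_l=\sum_{k\ge0}\hat\psi(lb^k).$$

The function $F_u$ is invariant under $v\mapsto v+g$. Since $lg\ne0$ in $\mathbb Z_b$, the character of frequency $l/b^j$ is not invariant when $j$ is large. Hence $c_l=0$ for every such $l$.

All noninteger frequencies therefore vanish, so $F_u$ does not depend on $v$. It follows that $H_v=H$ does not depend on $v$ and has period one.

By definition, $H(T\xi)\,T'(\xi)=\varphi'(\xi)+H(\xi)$. Integrating over a period gives $(b-1)\int_0^1H=0$. So $H$ has a periodic primitive $U$, and $\varphi=U\circ T-U+\text{const}$. This is a contradiction. ∎

## VIII. CONCLUSION

Positive entropy does not prevent the exact recovery of an orbit from Gaussian measurements. Under (H1)–(H3) and (3), and in weak noise, an integrated chaotic system can be estimated at the parametric rate up to a logarithm. For the linear parameters of Theorem 3, keeping the dynamics exact is worth the difference between the rates $n^{-r}$ and $n^{-1/2}$.

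Several questions remain open. We have not located the critical noise level. We do not claim that (3) is necessary; the scalar cosine forcing with $r=2$ is the first undecided case. Finally, our algorithms have polynomial cost, and we do not know whether the same rates can be reached at bounded cost per observation.

## REFERENCES

[1] J. B. Anderson and S. Mohan. Sequential coding algorithms: A survey and cost analysis. *IEEE Transactions on Communications*, 32(2):169–176, 1984.

[2] L. M. Berliner. Likelihood and Bayesian prediction of chaotic systems. *Journal of the American Statistical Association*, 86(416):938–952, 1991.

[3] F. Campillo and V. Rossi. Convolution particle filter for parameter estimation in general state-space models. *IEEE Transactions on Aerospace and Electronic Systems*, 45(3):1063–1072, 2009.

[4] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society*, 12(4):981–1015, 1999.

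[5] F. Cérou. Long time behavior for some dynamical noise free nonlinear filtering problems. *SIAM Journal on Control and Optimization*, 38(4):1086–1101, 2000.

[6] B. Chen and G. W. Wornell. Analog error-correcting codes based on chaotic dynamical systems. *IEEE Transactions on Communications*, 46(7):881–890, 1998.

[7] Y. Chen, M. Gerber, C. Andrieu, and R. Douc. Self-organizing state-space models with artificial dynamics. arXiv:2409.08928.

[8] D. Dolgopyat. On decay of correlations in Anosov flows. *Annals of Mathematics*, 147(2):357–390, 1998.

[9] R. Gao and W. Shen. Low complexity of optimizing measures over an expanding circle map. arXiv preprint, 2022.

[10] S. Gouëzel. Almost sure invariance principle for dynamical systems by spectral methods. *Annals of Probability*, 38(4):1639–1671, 2010.

[11] K. Judd and L. A. Smith. Indistinguishable states I: Perfect model scenario. *Physica D*, 151:125–141, 2001.

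[12] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[13] J. C. Kieffer. Zero-error stationary coding over stationary channels. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56:113–126, 1981.

[14] S. P. Lalley. Beneath the noise, chaos. *Annals of Statistics*, 27(2):461–479, 1999.

[15] S. P. Lalley and A. B. Nobel. Denoising deterministic time series. *Dynamics of Partial Differential Equations*, 3(4):259–279, 2006.

[16] K. McGoff, S. Mukherjee, A. Nobel, and N. Pillai. Consistency of maximum likelihood estimation for some dynamical systems. *Annals of Statistics*, 43(1):1–29, 2015.

[17] K. McGoff and A. B. Nobel. Empirical risk minimization and complexity of dynamical models. *Annals of Statistics*, 48(4):2031–2054, 2020.

[18] A. Nemirovski. Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738. Springer, 2000.

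[19] L. Oljača, T. Kuna, and J. Bröcker. Exponential stability and asymptotic properties of the optimal filter for signals with deterministic hyperbolic dynamics. arXiv:2103.01190.

[20] W. Parry and M. Pollicott. *Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics*. Astérisque 187–188, 1990.

[21] H. D. Pfister and P. H. Siegel. The serial concatenation of rate-1 codes through uniform random interleavers. *IEEE Transactions on Information Theory*, 49(6):1425–1438, 2003.

[22] A. S. Reddy and A. Apte. Stability of non-linear filter for deterministic dynamics. arXiv:1910.14348.

[23] H. Ren and W. Shen. A dichotomy for the Weierstrass-type functions. *Inventiones Mathematicae*, 226:1057–1100, 2021.
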